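# Matching After Randomizing: An Iterated-Logarithm Law for Repeated Bipartite Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krieger, Azriel and Kapelner match subjects before they balance covariates, and conjecture that the reverse order is much less robust. We ask whether repetition repairs the reverse order: match the treated subjects optimally to the controls, randomize within the new pairs, and match again. For $2n$ subjects with $p$ uniform covariates and squared distance, we show that it does. Coming within a factor $1+\epsilon$ of the optimal nonbipartite cost takes $\log_2\log n+O(1)$ rounds for one covariate, $\log^* n+O(1)$ rounds for two, and $O(1)$ rounds for three or more. For two covariates, the cost after $t$ rounds is asymptotic to $\frac1{2\pi}\log\log\cdots\log n$, with $t$ logarithms. The case $t=1$ is the Ajtai–Komlós–Tusnády law with the constant of Ambrosio, Stra and Trevisan. All results allow rerandomization in every round.

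## 1 Introduction

We consider a two-arm experiment on $2n$ subjects whose covariates are known in advance. Krieger, Azriel and Kapelner (2020, henceforth KAK20) first compute the optimal nonbipartite matching (M). They then reduce imbalance within its pairs by rerandomization (R) or greedy switching (G). They also mention the reverse designs RM and GM, which draw an assignment first and then match across its two arms. Such matches are more constrained, and KAK20 conjecture that robustness to nonlinear responses suffers badly.

Matching an assignment that has already been drawn affects the estimator only if treatments are then redrawn within the pairs. But this produces a new assignment, which can be matched again. The old pairs remain admissible, so the matching can only improve. How many rounds does it take to undo the damage of having randomized first?

Table 1 gives the answer. We write $\log^{(t)}$ for the $t$-fold logarithm and $\log^*n=\min\{t:\log^{(t)}n\le1\}$.

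| Covariates | Round 1 (RM) | Round 2 | Round $t$ | Rounds to reach $1+\epsilon$ |
|---|---|---|---|---|
| $p=1$ | $n$ | $n^{1/2}$ | $n^{2^{1-t}}$ | $\log_2\log n+O(1)$ |
| $p=2$ | $\log n$ | $\log\log n$ | $\log^{(t)}n$ | $\log^*n+O(1)$ |
| $p\ge3$ | $1$ | $1$ | $1$ | $O(1)$ |

*Table 1: Order of the expected matching cost relative to that of M.*

The mechanism is cancellation. Randomizing within pairs of length $\ell$ leaves the arms balanced at all scales above $\ell$, so the next matching has to correct only the fluctuations below $\ell$. On the line this takes a square root of the relative cost. In the plane every dyadic scale between $n^{-1/2}$ and $\ell$ contributes equally, and it takes a logarithm.

## 2 Methodology

### 2.1 Setup and Assumptions

The covariates $X_1,\dots,X_{2n}$ are iid uniform on $Q=[0,1]^p$. An assignment is a vector $w\in\{-1,+1\}^{2n}$ with $\sum w_i=0$. The uniform law on assignments is denoted BCRD. The *cost* of a set $M$ of disjoint pairs is

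$$c(M)=\sum_{\{i,j\}\in M}|X_i-X_j|^2 .$$

Up to a constant, this is the total squared Mahalanobis distance for the population covariance. Let $M^\star$ be the perfect matching of least cost and $c^\star=c(M^\star)$. Optimal matchings are almost surely unique.

For a perfect matching $M$, let $\mathbb W_M$ be the set of $2^n$ assignments that split every pair. A *fair* draw is a uniform draw from $\mathbb W_M$. Fix $K\ge1$. A draw is *admissible* if, given the covariates and the past, it gives no assignment more than $K$ times its uniform probability. For example, rerandomization that keeps the best 1% of assignments is admissible with $K=100$. Conditionally on the past, an admissible draw satisfies

$$\mathbb EZ\le K\,\mathbb E_{\rm fair}Z\quad(Z\ge0),\qquad |\mathbb EZ-\mathbb E_{\rm fair}Z|\le(K\operatorname{Var}_{\rm fair}Z)^{1/2}. \tag{1}$$

The second inequality is Cauchy–Schwarz. Throughout, $n$ is large, and $C$ and $\kappa$ denote positive constants that depend only on $p$ and $K$.

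### 2.2 Previous Literature

Two lines of work meet here. The first is matching as a design. Greevy et al. (2004) proposed M, and Kallus (2018) proved it minimax for Lipschitz responses. Rerandomization was analyzed by Morgan and Rubin (2012), and greedy switching is due to Krieger, Azriel and Kapelner (2019). Jin (2026) studies the balance left by a single optimal bipartite matching in observational studies.

The second is the optimal matching of two independent samples, which is our first round when the start is BCRD. Ajtai, Komlós and Tusnády (1984) discovered the planar logarithm, which is absent for $p\ge3$ (Talagrand, 1992; Ledoux, 2017). Following an ansatz of Caracciolo et al. (2014), Ambrosio, Stra and Trevisan (2019, henceforth AST19) proved that the planar cost has mean asymptotic to $(\log n)/2\pi$. Ambrosio, Glaudo and Trevisan (2019) showed that the optimal displacement is close to the gradient of a smoothed potential. Clozeau and Mattesini (2023) extended such estimates to weakly dependent samples. Lachièze-Rey and Yogeshwaran (2024) and Huesmann and Leblé (2024) showed that suitable hyperuniformity removes the logarithm.

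We borrow heat smoothing from AST19 and the comparison with a gradient from Ambrosio, Glaudo and Trevisan. We also use the fact that a short improving cycle survives a random two-coloring with constant probability, an idea familiar from matching algorithms (Lotker, Patt-Shamir and Pettie, 2015).

To our knowledge the repeated procedure has not been analyzed. After the first round, the two arms depend on the solution of a global optimization over the same points. Moreover, in late rounds the relevant scales are so small that the smoothed densities are not uniformly close to one. Our estimates therefore hold for an arbitrary input matching and use only integral norms.

### 2.3 Our Algorithm

Start from an assignment $w_0$. In round $t=1,2,\dots$:

1. Let $M_t$ be the least-cost matching of the treated subjects of $w_{t-1}$ to its controls, and put $c_t=c(M_t)$.
2. Draw $w_t$ admissibly from $\mathbb W_{M_t}$.

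We call the start *random* if $w_0$ is admissible with respect to BCRD. This includes R. An arbitrary start includes G.

Since $w_t$ splits the pairs of $M_t$, we have $c^\star\le c_{t+1}\le c_t$. The union of two perfect matchings is a bipartite graph, so a fair draw splits every pair of $M^\star$ with probability at least $2^{1-n}$. With fair draws the procedure therefore reaches M almost surely, but this argument gives only an exponential bound on the time.

### 2.4 Theoretical Investigation

#### 2.4.1 Number of Rounds

Let $T_\epsilon=\min\{t\ge1:\mathbb Ec_t\le(1+\epsilon)\mathbb Ec^\star\}$.

**Theorem 1.** *For a random start and every $\epsilon>0$,*

$$T_\epsilon=\begin{cases}\log_2\log n+O(1),&p=1,\\ \log^*n+O(1),&p=2,\\ O(1),&p\ge3.\end{cases}$$

*The $O(1)$ terms depend only on $p$, $K$ and $\epsilon$. The upper bounds hold for every start.*

For $p\le2$ we also determine the cost along the way.

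**Theorem 2.** *For $p=1$, a random start and all $t\ge1$,*

$$\kappa\,n^{2^{1-t}-1}\le\mathbb Ec_t\le C\,n^{2^{1-t}-1}.$$

**Theorem 3.** *For $p=2$, a random start and all $1\le t<\log^*n$,*

$$\mathbb E\Big|c_t-\frac{\log^{(t)}n}{2\pi}\Big|\le C\big(\log^{(t)}n\big)^{15/16}.$$

We treat one covariate now. The proofs for $p\ge2$ are in the Supporting Information.

#### 2.4.2 One Covariate

Label the subjects in increasing order of covariate. Gap $k$ lies between subjects $k$ and $k+1$. The matching $M^\star$ pairs subjects across the odd gaps, and $\mathbb Ec^\star\sim1/(2n)$.

The matching $M_t$ pairs the $i$th treated subject with the $i$th control. Hence the number of its pairs that straddle gap $k$ is

$$D_{t,k}=\Big|\sum_{j\le k}w_{t-1,j}\Big|\equiv k\pmod 2 .$$

Pairs lying to the left of the gap cancel in the next such sum. So under a fair draw, *$D_{t+1,k}$ is the absolute value of a sum of $D_{t,k}$ independent signs.*

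**Upper bound in Theorem 2.** Khintchine's inequality and (1) give $\|D_{t+1,k}\|_8\le C\|D_{t,k}\|_8^{1/2}$. A random start has $\|D_{1,k}\|_8\le C\sqrt n$, so

$$\|D_{t,k}\|_8\le Cn^{2^{-t}}. \tag{2}$$

For an arbitrary start, (2) holds with $t-1$ in place of $t$ on the right.

For a pair $e=\{a<b\}$ of $M_t$, put $r_e=b-a$. No two pairs are nested. Thus each subject between $a$ and $b$ belongs to a different pair straddling gap $a$ or gap $b-1$, and $r_e\le D_{t,a}+D_{t,b-1}$. It follows that $\sum_er_e^q\le C\sum_kD_{t,k}^q$ for $1\le q\le8$.

Let $\zeta_k$ be $2n$ times the length of gap $k$, and let $\zeta_a^*$ be the largest average of $\zeta$ over an interval starting at $a$. The Hardy–Littlewood inequality gives $\mathbb E\sum_a(\zeta^*_a)^4\le Cn$. The pair $e$ has length at most $r_e\zeta_a^*/2n$. Hence for any random subset $F\subseteq M_t$,

$$\mathbb Ec(F)\le Cn^{-3/2}\Big(\mathbb E\sum_{e\in F}r_e^4\Big)^{1/2}. \tag{3}$$

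Taking $F=M_t$ and using (2) proves the upper bound.

**Lower bound in Theorem 2.** Let $k\in[n/2,3n/2]$ be odd. A sum of $d$ signs has atoms of size at most $Cd^{-1/2}$, and it is nonzero when $d$ is odd. By (1),

$$\mathbb P\big(D_{t+1,k}\le y\sqrt{D_{t,k}}\mid\text{past}\big)\le Cy\qquad(y>0).$$

Therefore $\mathbb E\log D_{t+1,k}\ge\frac12\mathbb E\log D_{t,k}-C$. The same bound for hypergeometric atoms gives $\mathbb E\log D_{1,k}\ge\frac12\log n-C$. So $\mathbb E\log D_{t,k}\ge2^{-t}\log n-C$ for all $t$.

Since $\mathbb E\log\zeta_k\ge-C$, Jensen's inequality gives $\mathbb E[D_{t,k}\zeta_k]\ge\kappa n^{2^{-t}}$. The total length of $M_t$ is $\sum_kD_{t,k}\zeta_k/2n$, and $c_t$ is at least its square divided by $n$. This proves the lower bound. ∎

**Theorem 1 for $p=1$.** The lower bound follows from Theorem 2. For the upper bound, take any start and let $t_0=\lceil\log_2\log n\rceil+1$. Then $\|D_{t,k}\|_8\le C$ for $t\ge t_0$.

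Let $\pi_k\in\{0,1\}$ be the parity of $k$, and put $Z_t=\sum_k(D_{t,k}-\pi_k)$. A sum of $d$ signs has mean absolute value at most $\sqrt d$, and exactly $1$ when $d=2$. Hence $\mathbb E_{\rm fair}Z_{t+1}\le Z_t/2$.

Reversing the pair $e$ changes $Z_{t+1}$ by at most $2r_e$, so $\operatorname{Var}_{\rm fair}Z_{t+1}\le\sum r_e^2$ by the Efron–Stein inequality. Now (1) gives $\mathbb EZ_{t+1}\le\frac12\mathbb EZ_t+C\sqrt n$ for $t\ge t_0$.

Every pair of $F=M_t\setminus M^\star$ straddles an even gap, so $|F|\le Z_t$. By (3) and Cauchy–Schwarz,

$$\mathbb Ec_t-\mathbb Ec^\star\le\mathbb Ec(F)\le\frac Cn\Big(\frac{\mathbb EZ_t}n\Big)^{1/4}\le\frac Cn\big(2^{t_0-t}+n^{-1/2}\big)^{1/4}.\qquad∎$$

## 3 Results for Estimation

Suppose that $y_i=f(X_i)+\frac12\beta_Tw_i+\mathcal E_i$, where the errors are iid with mean zero and variance $\sigma^2$, independent of the covariates and the design. Run $t$ rounds and make the last draw fair. Then $\bar y_T-\bar y_C$ is unbiased, with mean squared error $2\sigma^2/n+\mathcal R_t(f)$, where

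$$\mathcal R_t(f)=\frac1{n^2}\,\mathbb E\sum_{\{i,j\}\in M_t}\big(f(X_i)-f(X_j)\big)^2 .$$

The supremum of $\mathcal R_t(f)$ over 1-Lipschitz $f$ is at most $\mathbb Ec_t/n^2$. The coordinate functions show that it is at least $\mathbb Ec_t/(pn^2)$. The same holds for M with $c^\star$.

Table 1 therefore also describes the worst-case excess error relative to M. In this sense the conjecture of KAK20 holds for RM when $p\le2$, and the loss is a bounded factor when $p\ge3$. For two covariates, the setting of their main simulation, we obtain the constant for each smooth response.

**Theorem 4.** *Let $p=2$, let the start be random and let $f\in C^1(Q)$. If $t=t_n\ge1$ and $\log^{(t)}n\to\infty$, then*

$$\mathcal R_t(f)=\frac{\log^{(t)}n}{4\pi n^2}\Big(\int_Q|\nabla f|^2+o(1)\Big).$$

## 4 Concluding Remarks

Randomizing before matching has a real price in low dimension, but very few repetitions remove it. The price is paid in the excess error $\mathcal R_t$. This term is of lower order than $2\sigma^2/n$, so it matters most when the noise is small.

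Our results assume uniform covariates and squared distance. Greedy switching is covered only as a start, and only in the upper bounds, because we do not know its draws to be admissible. We have not determined the time needed to reach $M^\star$ exactly.

## Supporting Information

Here $p\ge2$. We study one round, started from a random perfect matching $M=\{\{x_i,y_i\}:i\le n\}$ of the sample. It may depend on the sample in any way. The draw is described by signs $\varepsilon_i$, which are fair unless stated otherwise, and $M'$ is the next matching.

Let $\mu^+$ and $\mu^-$ be the empirical probability measures of the two arms. By Birkhoff's theorem, $c(M')=nW_2^2(\mu^+,\mu^-)$, where $W_2$ is the quadratic Wasserstein distance. For a random function on $Q$, write $\|F\|_q=(\mathbb E\int_Q|F|^q)^{1/q}$.

### A.1 Smoothing Estimates

Let $P_\tau$ be the Neumann heat semigroup on $Q$. Its kernel $H_\tau(x,y)$ is the sum of $(4\pi\tau)^{-p/2}e^{-|x-y'|^2/4\tau}$ over the mirror images $y'$ of $y$, including $y$ itself. For $\tau\le1$, its derivatives of total order $k\le2$ are bounded by

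$$C\tau^{-(p+k)/2}e^{-|x-y|^2/8\tau}. \tag{A1}$$

For $\tau\ge1$, those of order one and two are bounded by $Ce^{-\tau}$.

We use two transport bounds. First, $W_2^2(\mu,P_s\mu)\le2ps\,\mu(Q)$. Second, if $g^\pm$ are positive densities of equal mass and $-\Delta\psi=g^+-g^-$ with Neumann boundary conditions, then (AST19, Proposition 2.3)

$$W_2^2(g^+,g^-)\le\int_Q\frac{|\nabla\psi|^2}{\min(g^+,g^-)}. \tag{A2}$$

For a set $I\subseteq M$ chosen before the draw, put

$$\nu_I=\frac1n\sum_{i\in I}\varepsilon_i(\delta_{x_i}-\delta_{y_i}),\qquad\phi_I=\int_s^\infty P_\tau\nu_I\,d\tau,\qquad\rho^\pm=P_s\mu^\pm .$$

Then $-\Delta\phi_I=P_s\nu_I$. We omit the subscript when $I=M$, so that $\nu=\mu^+-\mu^-$.

**Lemma 1.** *There is a constant $N_0\ge1$ such that the following hold whenever $s\le1$, $N:=ns^{p/2}\ge N_0$ and $\tau\ge s$.*

(a) $\|\nabla^kP_\tau\nu_I\|_8\le Cn^{-1/2}\tau^{-p/4-k/2}$ *for $k=1,2$.*

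(b) $\|\nabla P_\tau\nu_I\|_4\le Cn^{-1/2}\tau^{-p/4-1/2}\min\{\mathbb E|I|/n,\ \mathbb Ec(M)/(n\tau)\}^{1/8}$.

(c) $\|\rho^\pm-1\|_4\le CN^{-1/2}$ *and* $\|1/\rho^\pm\|_4\le C$.

*Proof.* (a) By Khintchine's inequality, the norm is at most

$$\frac Cn\Big\|\sum_{j=1}^{2n}|\nabla_x^kH_\tau(x,X_j)|^2\Big\|_4^{1/2}.$$

This sum does not involve $M$. For $\tau\le1$ its terms are iid and bounded by $C\tau^{-p-k}$, and its mean is at most $Cn\tau^{-p/2-k}$. Rosenthal's inequality gives the claim. The case $\tau\ge1$ is immediate. The argument also covers $k=0$ when $\tau\le1$.

(b) The kernel bounds give

$$\int_Q|\nabla_xH_\tau(x,x_i)-\nabla_xH_\tau(x,y_i)|^2dx\le C\tau^{-p/2-1}\min\{1,|x_i-y_i|^2/\tau\}.$$

Summing over $I$ bounds $n^2\|\nabla P_\tau\nu_I\|_2^2$. Now use (a) and $\|\cdot\|_4\le\|\cdot\|_2^{1/4}\|\cdot\|_6^{3/4}$.

(c) We have $\rho^\pm=\frac1{2n}\sum_jH_s(\cdot,X_j)\pm\frac12P_s\nu$. Rosenthal's inequality and the case $k=0$ of (a) give the first bound.

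For $1\le v\le\sqrt{p/s}$, the ball $B(x,v\sqrt s)$ contains at least $\kappa Nv^2$ subjects, except with probability $e^{-\kappa Nv^2}$. Given that it contains $m$ subjects, Hoeffding's inequality shows that at least $m/4$ are treated, except with probability $e^{-m/8}$. For larger $v$ it contains all $n\ge N$ treated subjects. Hence

$$\mathbb P\big(\rho^+(x)<\kappa e^{-v^2/4}\big)\le2e^{-\kappa Nv^2}\qquad(v\ge1).$$

For large $N_0$ this bounds $\mathbb E\rho^+(x)^{-4}$. The same argument applies to $\rho^-$. ∎

Take $s=(N_0/n)^{2/p}$. By (A2), Lemma 1(c) and Hölder's inequality, $\mathbb Ec(M')\le Cn(s+\|\nabla\phi\|_4^2)$. Integrating Lemma 1(b) over $\tau$ gives

$$\mathbb Ec(M')\le Cn^{1-2/p}\quad(p\ge3),\qquad\mathbb Ec(M')\le C\log^2\big(2+\mathbb Ec(M)\big)\quad(p=2). \tag{A3}$$

By (1), these bounds also hold for admissible draws.

For $p=2$ and any start, $c_1\le2n$. Induction with (A3) gives $\mathbb Ec_{t+1}\le(\log^{(t)}n)^3$ as long as $\log^{(t)}n$ exceeds a large constant. Thus, for every start,

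$$\mathbb Ec_{t_0}\le Cn^{1-2/p},\quad\text{where } t_0=2\text{ if }p\ge3\text{ and }t_0=\log^*n+1\text{ if }p=2. \tag{A4}$$

Nearest-neighbor distances give $\mathbb Ec^\star\ge\kappa n^{1-2/p}$. So $\mathbb Ec^\star$ has order $n^{1-2/p}$.

### A.2 Proof of Theorems 3 and 4

Let $p=2$. A lower bound on the cost cannot be iterated by itself, since a few long pairs could carry all of it. We therefore track the lengths of typical pairs.

Say that $M$ has *scale $L$* if $\mathbb Ec(M)\le L$ and the expected fraction of its pairs with squared length below $L/(n\log^3L)$ is at most $1/\log L$.

**Lemma 2.** *Suppose that $M$ has scale $L\le n$, with $\Lambda=\log L$ above a large constant. Then:*

(a) $\mathbb E|c(M')-\Lambda/2\pi|\le C\Lambda^{15/16}$.

(b) *For $0<\delta<1$, the expected fraction of pairs of $M'$ with squared length below $\delta\Lambda/n$ is at most $C(\delta^{1/2}+\delta^{-1}\Lambda^{-1/8})$.*

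(c) *For $f\in C^1(Q)$, uniformly in $M$ and $n$ as $\Lambda\to\infty$,*

$$\mathbb E\Big|\sum_{\{x,y\}\in M'}(f(x)-f(y))^2-\frac\Lambda{4\pi}\int_Q|\nabla f|^2\Big|=o(\Lambda).$$

*Proof.* Set

$$s=\frac{\Lambda^{1/2}}n,\qquad S=\frac L{n\Lambda^3},\qquad h=\int_s^SP_\tau\nu\,d\tau,\qquad G(x,y)=\int_s^S\nabla_xH_\tau(x,y)\,d\tau .$$

Then $S\le\Lambda^{-3}$ and $\log(S/s)=\Lambda+O(\log\Lambda)$. Also $\nabla h=n^{-1}\sum_i\varepsilon_ia_i$, where $a_i(x)=G(x,x_i)-G(x,y_i)$.

**Step 1: norms.** By (A1),

$$|G(x,y)|\le C(s+|x-y|^2)^{-1/2}e^{-|x-y|^2/16S}. \tag{A5}$$

Thus $|G|^2\le C/s$ and $\int|G|^2dy\le C\Lambda$. The argument of Lemma 1(a) gives the first bound below. Integrating Lemma 1(a) and 1(b) gives the other two:

$$\|\nabla h\|_8\le C\sqrt{\Lambda/n},\qquad\|\nabla^2h\|_8\le C\Lambda^{-1/4},\qquad\|\nabla(\phi-h)\|_4\le\frac{C\log\Lambda}{\sqrt n}. \tag{A6}$$

**Step 2: the variance of $\nabla h$.** Let $V=n^{-1}\sum_ia_ia_i^\top$, the conditional covariance of $\sqrt n\,\nabla h$. We claim that

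$$\Big\|V-\frac\Lambda{4\pi}\mathrm{Id}\Big\|_1\le C\log\Lambda . \tag{A7}$$

Put $k(y,y')=\int_Q|G(x,y)||G(x,y')|\,dx$. Splitting the integral according to which of $y,y'$ is nearer to $x$, we get from (A5)

$$k(y,y')\le C\log\Big(2+\frac S{s+|y-y'|^2}\Big).$$

So $k\le C\Lambda$ always, $k\le C$ when $|y-y'|^2\ge S$, and $\iint k^2\le C$.

Expand $a_ia_i^\top$. The cross terms contribute at most $2n^{-1}\mathbb E\sum_ik(x_i,y_i)$ to the norm in (A7). This is at most $C$ because $M$ has scale $L$.

What remains is the iid sum $n^{-1}\sum_{j\le2n}GG^\top(x,X_j)$. Its variance is at most $Cn^{-1}\int|G|^4dy\le C/(ns)$. Its mean is $2\int_QGG^\top dy$, which is always $O(\Lambda)$. Hence the points $x$ within $1/\Lambda$ of the boundary contribute $O(1)$.

For all other $x$, the mirror images contribute $O(\Lambda e^{-\Lambda/8})$ to $G(x,y)$. The main term is $G_0(x-y)$, where

$$G_0(z)=-\frac z{2\pi|z|^2}\Big(e^{-|z|^2/4S}-e^{-|z|^2/4s}\Big).$$

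Polar coordinates give $\int G_0G_0^\top=\frac{\log(S/s)}{8\pi}\mathrm{Id}+O(1)$, and the region $|z|>1/\Lambda$ contributes $O(1)$. This proves (A7).

Now let $B$ be a bounded, nonrandom, symmetric matrix field. Then

$$n\int\nabla h^\top B\nabla h=\int\operatorname{tr}(BV)+\frac1n\sum_{i\ne j}\varepsilon_i\varepsilon_j\int a_i^\top Ba_j .$$

The last term has second moment at most $C_Bn^{-2}\,\mathbb E\sum_{j\ne j'}k(X_j,X_{j'})^2\le C_B$. Therefore

$$\mathbb E\Big|n\int\nabla h^\top B\nabla h-\frac\Lambda{4\pi}\int\operatorname{tr}B\Big|\le C_B\log\Lambda . \tag{A8}$$

In particular, $n\|\nabla h\|_2^2=\Lambda/2\pi+O(\log\Lambda)$.

**Step 3: an upper bound on the cost.** Lemma 1(c) gives $\|1/\min(\rho^+,\rho^-)-1\|_2\le C\Lambda^{-1/4}$. By (A2), (A6) and (A8),

$$n\,\mathbb EW_2^2(\rho^+,\rho^-)\le n\|\nabla\phi\|_2^2+Cn\Lambda^{-1/4}\|\nabla\phi\|_4^2\le\frac\Lambda{2\pi}+C\Lambda^{3/4}.$$

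Since $nW_2^2(\mu^\pm,\rho^\pm)\le4\Lambda^{1/2}$, the triangle inequality gives $\mathbb Ec(M')\le\Lambda/2\pi+C\Lambda^{3/4}$.

**Step 4: the new pairs follow $\nabla h$.** Choose a pair of $M'$ uniformly, with $x$ treated and $y$ control. Draw $\tilde x$ from $H_s(x,\cdot)$ and $\tilde y$ from $H_s(y,\cdot)$. Put $u=x-y$ and $\tilde u=\tilde x-\tilde y$. Then

$$n\mathbb E|u-\tilde u|^2\le C\Lambda^{1/2},\qquad n\mathbb E|\tilde u|^2\le\frac\Lambda{2\pi}+C\Lambda^{3/4}.$$

Let $\mathcal F$ be generated by the sample, $M$ and the signs. Given $\mathcal F$, the points $\tilde x$ and $\tilde y$ have densities $\rho^+$ and $\rho^-$. So every $\mathcal F$-measurable random function $F$ satisfies

$$\mathbb E\Big|\mathbb E[F(\tilde x)\mid\mathcal F]-\int_QF\Big|\le C\Lambda^{-1/4}\|F\|_2 . \tag{A9}$$

Moreover,

$$\mathbb E[h(\tilde x)-h(\tilde y)]=\mathbb E\int hP_s\nu\ge\|\nabla h\|_2^2 . \tag{A10}$$

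Indeed, on a Laplace eigenfunction with eigenvalue $\lambda>0$, the two quadratic forms in $\nu$ have multipliers $e^{-s\lambda}(e^{-s\lambda}-e^{-S\lambda})/\lambda$ and $(e^{-s\lambda}-e^{-S\lambda})^2/\lambda$.

Extend $h$ by reflection to a smooth periodic function on the plane. For $j=1,2$, let $F_j$ be the cube root of the Hardy–Littlewood maximal function of $|\nabla^jh|^3$. Then $\|F_j\|_8\le C\|\nabla^jh\|_8$. Morrey's inequality, applied to $h$ and to $\nabla h$, gives

$$|h(\tilde x)-h(\tilde y)-\nabla h(\tilde x)\cdot\tilde u|\le C\min\{|\tilde u|F_1(\tilde x),|\tilde u|^2F_2(\tilde x)\}\le C|\tilde u|^{3/2}(F_1F_2)^{1/2}(\tilde x).$$

By Hölder's inequality and (A6), the expectation of the right side is at most

$$C(\mathbb E|\tilde u|^2)^{3/4}\big(\|F_1\|_8^2\|F_2\|_8^2\|\rho^+\|_2\big)^{1/4}\le C\Lambda^{7/8}/n .$$

With (A10), this yields $n\mathbb E[\nabla h(\tilde x)\cdot\tilde u]\ge\Lambda/2\pi-C\Lambda^{7/8}$. By (A9), $n\mathbb E|\nabla h(\tilde x)|^2\le\Lambda/2\pi+C\Lambda^{3/4}$. In the expansion of $|\tilde u-\nabla h(\tilde x)|^2$ the leading terms therefore cancel. Replacing $\tilde u$ by $u$, we obtain

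$$n\,\mathbb E|u-\nabla h(\tilde x)|^2\le C\Lambda^{7/8}. \tag{A11}$$

**Step 5: conclusions.** We have $c(M')=n\mathbb E[|u|^2\mid\mathcal F]$. By (A11) and Cauchy–Schwarz, replacing $u$ by $\nabla h(\tilde x)$ changes this by at most $C\Lambda^{15/16}$ in $L^1$. Then (A9) and (A8) with $B=\mathrm{Id}$ prove (a).

For (c), write $f(x)-f(y)=g\cdot u$, where $g$ is the average of $\nabla f$ on the segment. The vector $g-\nabla f(\tilde x)$ is bounded and tends to zero in probability, while $\mathbb E|\nabla h(\tilde x)|^4\le C(\Lambda/n)^2$. Together with (A11), this gives

$$n\mathbb E|f(x)-f(y)-\nabla f(\tilde x)\cdot\nabla h(\tilde x)|^2=o(\Lambda).$$

Now argue as for (a), with $B=\nabla f\nabla f^\top$.

For (b), Markov's inequality and (A11) give

$$\mathbb P(n|u|^2<\delta\Lambda)\le\mathbb P\big(n|\nabla h(\tilde x)|^2<4\delta\Lambda\big)+C\delta^{-1}\Lambda^{-1/8}.$$

By (A9), we may replace $\tilde x$ by an independent uniform point $z$, at a cost of $C\Lambda^{-1/4}$. By (A7), $V_{11}(z)\ge\Lambda/8\pi$ except with probability $C\log\Lambda/\Lambda$.

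Given the sample, $M$ and $z$, the variable $\sqrt n\,\partial_1h(z)$ is a sum of independent symmetric terms. Each is bounded by $C(ns)^{-1/2}$, and the total variance is $V_{11}(z)$. When $V_{11}(z)\ge\Lambda/8\pi$, the Berry–Esseen theorem bounds the probability that the sum is below $2\sqrt{\delta\Lambda}$ in absolute value by $C(\delta^{1/2}+\Lambda^{-3/4})$. This proves (b). ∎

**Proof of the theorems.** Each conclusion of Lemma 2 bounds the mean of a nonnegative function of the sample and the assignment. By (1), they all hold for admissible draws.

Take $\delta=(\log\Lambda)^{-3}$ in (b), and note that $1/2\pi<1$ in (a). For $\Lambda$ above a constant $\Lambda_0$, we conclude that *if $M$ has scale $L$, then $M'$ has scale $\log L$.*

A uniformly random matching $M_0$, independent of the sample, has scale $n$. Indeed, its mean cost is $n/3$, and a pair has squared length below $\log^{-3}n$ with probability at most $\pi\log^{-3}n$. A fair draw from $\mathbb W_{M_0}$ is BCRD, so the conclusions of Lemma 2 apply to a random start with $L=n$.

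By induction, they apply in round $t$ with $\Lambda=\log^{(t)}n$ as long as $\Lambda\ge\Lambda_0$. This proves Theorem 4, and Theorem 3 for such $t$. At the last such $t$ we have $\Lambda<e^{\Lambda_0}$, so monotonicity of $c_t$ gives Theorem 3 for the remaining rounds. ∎

### A.3 Proof of Theorem 1 for $p\ge2$

For $p=2$ we have $\mathbb Ec^\star\le C$, so the lower bound follows from Theorem 3. By (A4), it remains to pass from a constant factor to $1+\epsilon$ in a bounded number of rounds.

Assume that $\mathbb Ec(M)\le An^{1-2/p}$ with $A\ge1$. Call a pair *long* if its length exceeds $bn^{-1/p}$. Let $I$ be the set of long pairs of $M$, so that $\mathbb E|I|/n\le A/b^2$. For an admissible draw, let $d=\mathbb Ec(M)-\mathbb Ec(M')$.

**Lemma 3.** *Given $A$ and $\epsilon>0$, for all large $b$ we have $\mathbb Ec(I)\le d+\epsilon n^{1-2/p}$.*

*Proof.* We use a small share of the short pairs to carry the imbalance of the long ones. Let $\theta^\pm$ be $\mu^\pm$ with the mass of every short pair multiplied by $\delta\in(0,1)$. Transporting the remaining mass along the short pairs gives

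$$c(M')\le c(M)-c(I)+nW_2^2(\theta^+,\theta^-).$$

By (1), it suffices to bound the mean of the last term for fair signs.

Take $s=(N_0/n)^{2/p}$. The measures $\theta^\pm$ have mass at most $\delta+|I|/n$, and $P_s\theta^\pm\ge\delta\rho^\pm$. The potential of $P_s\theta^+-P_s\theta^-$ is $\delta\phi+(1-\delta)\phi_I$. Define

$$\omega(\eta)=\int_1^\infty v^{-p/4-1/2}\min\{\eta,A/v\}^{1/8}dv .$$

This is finite and tends to zero with $\eta$. Lemma 1(b) gives $\|\nabla\phi\|_4\le C\sqrt s\,\omega(1)$ and $\|\nabla\phi_I\|_4\le C\sqrt s\,\omega(A/b^2)$. By (A2) and Lemma 1(c),

$$n\mathbb EW_2^2(\theta^+,\theta^-)\le Cn^{1-2/p}\Big(\delta+\frac A{b^2}+\delta\,\omega(1)^2+\frac{\omega(A/b^2)^2}\delta\Big).$$

Choose $\delta$ small and then $b$ large. ∎

**Lemma 4.** *Given $A$ and $\epsilon>0$, for all large $b$ there is an $m$ such that, for large $n$,*

$$\mathbb Ec(M)-\mathbb Ec^\star\le\mathbb Ec(I)+2^md+\epsilon n^{1-2/p}.$$

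*Proof.* Fix an integer $D\ge25$ and $R=2^jD$. Dilate $Q$ by the factor $R\lceil n^{1/p}/R\rceil$, and measure all costs in these units. Short pairs now have length at most $2b$, and the permitted error is $\epsilon n$.

Divide the cube into *boxes* of side $R$, and each box into *cells* of side $D$. For a box $B$, let $V_B$ consist of the subjects in short pairs of $M$ that lie entirely in $B$. Let $\operatorname{opt}(V_B)$ be the least cost of a perfect matching of $V_B$.

Call a subject *lost* if it lies in no $V_B$. Call it an *orphan* if it lies in some $V_B$ but its partner in $M^\star$ does not. A lost subject is in a long pair of $M$ or within $2b$ of the boundary of its box. An orphan has a lost partner, is in a long pair of $M^\star$, or is within $2b$ of that boundary. So the expected number of subjects of either kind is at most $\eta n$, where $\eta=C(A/b^2+b/R)$.

**Step 1: matching inside boxes is nearly optimal.** We claim that

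$$\mathbb E\sum_B\operatorname{opt}(V_B)\le\mathbb Ec^\star+Cn\big(AD^{-1/2}+D^2e^{-\kappa D}+D^2\eta\big). \tag{A12}$$

We will connect the orphans through a sparse path of subjects and rematch along it.

Order the cells of each box along a Hilbert curve. Consecutive cells then share a face, and points in cells $i\le i'$ have squared distance at most $CD^2(i'-i+1)$. Draw $\xi$ uniformly from $[D/4,3D/4]$, independently of everything else. The *anchor* of a cell is its lowest corner plus $(\xi,\dots,\xi)$.

Give each cell but the last $D$ *marks*, at distances $0,\dots,D-1$ from its anchor toward the next anchor. For a mark $a$, let $z_a$ be the nearest subject and $r_a=|z_a-a|$. Then $\mathbb Er_a^2\le C$ and $\mathbb P(r_a>\sqrt D)\le e^{-\kappa D}$.

Call a cell *bad* if it is last in its box, contains an orphan, or has a mark with $r_a>\sqrt D$ or with $z_a$ lost. The expected number of bad cells is at most $Cn(\eta+e^{-\kappa D})$. Marks are at distance at least $D/4>\sqrt D$ from the boundary of their box, so the subjects $z_a$ of a good cell lie in $V_B$.

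Go through the cells of $B$ in order. For a good cell list its subjects $z_a$, and for a bad cell list its orphans. This defines a walk, whose squared steps we now sum over all boxes.

- A step between consecutive marks $a,a'$ costs at most $(1+r_a+r_{a'})^2$. There are at most $Cn/D$ marks, so these steps cost at most $Cn/D$ in expectation.
- Every other step has an orphan as an endpoint or skips a bad cell, and only bad cells are skipped. These steps cost at most $CD^2$ times the number of orphans and bad cells.

Let $U_B$ consist of the listed subjects and those of their $M^\star$-partners that lie in $V_B$. Then $V_B\setminus U_B$ is a union of pairs of $M^\star$, so $|U_B|$ is even. The walk, together with the pairs of $M^\star$ at the listed subjects $z_a$ that lie within $V_B$, forms a connected graph on $U_B$.

Since $p\ge2$, each listed $z_a$ has a coordinate within $\sqrt D$ of $\xi+D\mathbb Z$. Given the sample, a particular subject has this property with probability at most $4p/\sqrt D$. So the pairs of $M^\star$ in these graphs have expected total cost at most $CAnD^{-1/2}$.

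A tree with an even number of vertices has a perfect matching whose pairs are joined by edge-disjoint paths of at most two edges. To see this, pair a deepest leaf with a sibling if it has one, and otherwise with its parent; then delete both and repeat. Applied to a spanning tree, this matches $U_B$ at no more than twice the cost of the graph. Keeping $M^\star$ on $V_B\setminus U_B$ proves (A12).

**Step 2: one round gains a fixed share.** Let $m=4R^p$, and let $M_B$ be the restriction of $M$ to $V_B$. Put

$$g_B=\big(c(M_B)-\operatorname{opt}(V_B)\big)\mathbf 1\{|V_B|\le m\}\in[0,4b^2m].$$

The short pairs of $M$ that cross between boxes have expected cost at most $Cnb^3/R$. A box holds at most $2R^p$ subjects on average. So the short pairs inside boxes with more than $m$ subjects have expected cost at most $Cnb^2e^{-\kappa R}$. Choose $D$ large, then $b$, then $R$. By (A12),

$$\mathbb Ec(M)-\mathbb Ec^\star\le\mathbb Ec(I)+\mathbb E\sum_Bg_B+\frac{\epsilon n}2 . \tag{A13}$$

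Let $E_B$ be the event that the draw splits every pair of the optimal matching of $V_B$. On $E_B$, that matching may replace $M_B$, so $c(M')\le c(M)-\sum_Bg_B\mathbf 1_{E_B}$.

Under fair signs the events $E_B$ are conditionally independent. When $|V_B|\le m$, the event $E_B$ has probability at least $2^{-m}$, because the union of two matchings is bipartite. The conditional variance of $\sum_Bg_B\mathbf 1_{E_B}$ is $O(n)$, so (1) gives

$$d\ge2^{-m}\,\mathbb E\sum_Bg_B-O(\sqrt n).$$

Substituting this into (A13) proves the lemma. ∎

By (A4) and monotonicity, Lemmas 3 and 4 apply to $M_t$ for every $t\ge t_0$, with the same $A$, $b$ and $m$. Writing $d_t=\mathbb Ec_t-\mathbb Ec_{t+1}$, they give

$$\mathbb Ec_t-\mathbb Ec^\star\le(2^m+1)d_t+2\epsilon n^{1-2/p}.$$

The $d_t$ are nonnegative, and their sum over $t\ge t_0$ is at most $An^{1-2/p}$. So within $\lceil(2^m+1)A/\epsilon\rceil$ further rounds, the right side is at most $3\epsilon n^{1-2/p}$. Since $\mathbb Ec^\star\ge\kappa n^{1-2/p}$ and $\epsilon$ is arbitrary, Theorem 1 follows. ∎
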